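\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\swapnumbers
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[equation]{Remark}
\newcommand{\PoA}{\operatorname{PoA}}
\newcommand{\OPT}{W_{\mathrm{OPT}}}
\newcommand{\half}{\tfrac12}
\renewcommand{\arraystretch}{1.2}

\begin{document}
\title{Price of Anarchy for Graph Coloring Games\\
with Edge-Dependent Concave Payoff}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a graph coloring game with concave payoff, every vertex picks one of $k$ colors, and every edge pays its endpoints a non-negative concave function of the distance between their colors. When all edges use the same function, Kliemann, Shirazi Sheykhdarabadi and Srivastav (2015) bound the price of anarchy by $3$ and suggest that $2.5$ is attainable. We ask how far concavity alone can carry such bounds, that is, when the function may vary from edge to edge.

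\smallskip
Our main example is a game on a bipartite graph with twelve vertices that has price of anarchy $\frac83$ whenever $k\equiv1\pmod 4$. So $2.5$ fails in this setting, although every edge still pays both endpoints equally. For all such games and all $k$ we prove an upper bound of $1+\sqrt3<2.733$. This is within $2.5\%$ of the example, and it also improves the bound of $3$ for a single function. For five colors the worst case is exactly $\frac83$.

\smallskip
We determine two further worst cases exactly. Distance payoff and cyclic payoff each have price of anarchy at most $2$, but if both may occur in one graph, the supremum over all graphs and all $k$ is $\frac52$. If the two endpoints of an edge may use different concave functions, then the bound of $3$ still holds for every equilibrium, and it is attained for every odd $k$.
\end{abstract}

\section{Model, Notation, Basic Notions}

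The players are the vertices of a finite, simple, undirected graph $G=(V,E)$, and $N(v)$ is the neighborhood of $v$. There are $k\ge2$ equally spaced colors. We scale them to the unit interval, so that
\[
  S_k:=\Bigl\{0,\tfrac1{k-1},\tfrac2{k-1},\dots,1\Bigr\}
\]
is both the set of colors and the set of distances between colors. For each $v\in V$ and $w\in N(v)$ we are given a concave function $f_{vw}\colon[0,1]\to\mathbb R_{\ge0}$. We write $f_{vw}^*$ for its maximum on $S_k$ and assume that at least one of these maxima is positive. Under a coloring $c\colon V\to S_k$, the \emph{payoff} of $v$ and the \emph{welfare} are
\[
  \mu_v(c):=\sum_{w\in N(v)}f_{vw}\bigl(|c(v)-c(w)|\bigr),
  \qquad W(c):=\sum_{v\in V}\mu_v(c).
\]
Throughout, a \emph{game} is an object of this kind. It is a \emph{common-payoff game} if $f_{vw}=f_{wv}$ for every edge $e=\{v,w\}$, and we then call $f_e:=f_{vw}$ the \emph{function of $e$}.

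Let $c[v\leftarrow s]$ be the coloring obtained from $c$ by giving $v$ the color $s$. We call $c$ \emph{stable} if it is a pure Nash equilibrium, that is, if $\mu_v(c[v\leftarrow s])\le\mu_v(c)$ for all $v\in V$ and $s\in S_k$. With $\OPT:=\max_cW(c)$, the \emph{price of anarchy} is
\[
  \PoA:=\max_{c\text{ stable}}\frac{\OPT}{W(c)}.
\]
In a common-payoff game, a unilateral move changes $W$ by twice the gain of the mover, so optimal colorings are stable~\cite{CD11}. Other games need not have a stable coloring, and we speak of $\PoA$ only if they do. Remark~\ref{cce} extends our upper bounds to equilibria that always exist.

Two functions have names. With colors numbered $0,\dots,k-1$, \emph{distance payoff} is $x\mapsto x$ and \emph{cyclic payoff} is $x\mapsto\min\{x,k-x\}$. We use this integer numbering only in Propositions~\ref{mix-upper} and~\ref{mix-lower}, which concern these two functions.

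\section{Previous, Related Work and Our Contribution}

\subsection*{Previous and Related Work}

If a player earns one unit per differently colored neighbor, the worst-case price of anarchy is $\frac k{k-1}$, by Hoefer~\cite{Hoe07} and by Kun, Powers and Reyzin~\cite{KPR13}. The latter authors asked about distance and cyclic payoff.

Kliemann, Shirazi Sheykhdarabadi and Srivastav~\cite{KSS15} answered this in the work closest to ours. In their games, one concave function $f$ is used on all edges. They bound the price of anarchy by $2$ if $f$ is monotone or has a maximum in the lower half of its range. This covers distance and cyclic payoff, and it is tight for the former and, for even $k$, for the latter. For arbitrary concave $f$ they prove $3$, and they report experiments pointing to $2.5$. Their largest lower bound is $2$. The upper bounds come from \emph{splittings}: weightings of the colors, tailored to $f$, that secure a good average payoff against any color of a neighbor. They also reduce arbitrary concave functions to tent-shaped ones. We use both ideas.

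Aziz, Chan, Lederer, Narang and Walsh~\cite{ACLNW25} study \emph{distance preservation games} on the interval $[0,1]$. There the function does depend on the ordered pair of players, but it has the special form $f_{vw}(x)=1-|x-d_{vw}|$. They bound the price of anarchy by $2$. At the other extreme, for arbitrary polymatrix games with common payoffs the price of anarchy is unbounded; see Rahn and Sch\"afer~\cite{RS15}.

Summing the equilibrium conditions over deviations chosen from an optimal solution is the smoothness method of Roughgarden~\cite{Rou15}. Its version with randomized deviations is known as semi-smoothness~\cite{LP11}, and Anshelevich, Postl and Wexler~\cite{APW13} applied it to relatives of cut games. Our upper bounds are arguments of this type. What is new in them is the choice of the deviations.

\subsection*{Our Direction}

A motivation given in~\cite{KSS15} is frequency assignment, where $f$ describes how interference depends on spectral distance. Different pairs of transmitters will rarely be described by the same function. A player then faces several functions at once, and a splitting tailored to one of them can be useless for another. It is therefore natural to ask which of the constants $2$, $2.5$ and $3$ are consequences of concavity, and which need the function to be the same everywhere.

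The preliminary bound of $4$ in~\cite[Sec.~4]{KSS15} also uses colors that depend on $f$. We are not aware of a previously stated constant upper bound for arbitrary edge-dependent concave functions, nor of a published lower bound above $2$.

\subsection*{Our Contribution and Techniques}

The table lists the supremum of the price of anarchy over each class of games, taken over all $k$ unless $k$ is specified.
\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
class of games & supremum & lower bound & upper bound\\
\midrule
common payoff, distance and cyclic edges & $5/2$ & Prop.~\ref{mix-lower} & Prop.~\ref{mix-upper}\\
common payoff, $k=5$ & $8/3$ & Thm.~\ref{main-lower} & Prop.~\ref{quarters}\\
common payoff & in $[\,8/3,\,1+\sqrt3\,]$ & Thm.~\ref{main-lower} & Thm.~\ref{main-upper}\\
all games & $3$ & Prop.~\ref{three-lower} & Thm.~\ref{three-upper}\\
\bottomrule
\end{tabular}
\end{center}
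So the constant $3$ of~\cite{KSS15} is exactly what follows from concavity alone. Equal payoffs at both ends of each edge lower it, but not to $2.5$. The constant $2$ is lost already on a cycle of length seven that mixes the two payoffs asked about in~\cite{KPR13}. All our examples use at least two different functions, so they do not contradict the suggestion of $2.5$ for a single function.

The last row has a refinement. If every function attains its maximum at a distance of at most $\beta\in[\frac12,1]$, then the bound is $1+2\beta$, and this is tight for odd $k$ and $\beta\in S_k$.

The examples grow from the identity
\[
  |s-\half|+\min\{s,1-s\}=\half\qquad(0\le s\le1).
\]
Consider a player who wants to be far from a neighbor of color $\frac12$, and at distance $\frac12$ from a neighbor of color $0$. She receives $\frac12$ whatever she does, although her two edges could be worth $\frac32$. In a common-payoff game those edges also act on her neighbors. The task is to keep the neighbors in place with further edges that pay little in equilibrium and much in the optimum.

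For the upper bound of $3$ we give one splitting that works for all concave functions simultaneously. To get below $3$ we account for the two endpoints of an edge together, and we let the splitting of a player depend on her color in an optimal coloring.

\subsection*{Open Problems}

\begin{itemize}
\item We do not close the gap between $\frac83$ and $1+\sqrt3$. For $k\equiv1\pmod4$, a better example needs a function that is not affine on the quarters of $[0,1]$ (Proposition~\ref{quarters}). On the other side, our method of proof cannot go below $2.71$ (Appendix~\ref{barrier}).
\item What is the worst case for common-payoff games on trees?
\end{itemize}

\section{Tents and Fractional Colors}

For $0<\rho<1$ define the \emph{tent} with peak $\rho$ by
\[
  T_\rho(x):=\min\Bigl\{\frac x\rho,\ \frac{1-x}{1-\rho}\Bigr\}\qquad(0\le x\le1),
\]
and put $T_0(x):=1-x$ and $T_1(x):=x$. A non-negative concave function $f$ on $[0,1]$ satisfies $f\ge f(\rho)\,T_\rho$ for every $\rho\in[0,1]$. This lets us test stability against all points of $[0,1]$, whether or not they are colors.

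\begin{lemma}\label{deviate}
Let $c$ be stable, let $v\in V$, and choose $\rho_w\in S_k$ for each $w\in N(v)$. For every non-negative measure $\sigma$ on $[0,1]$ of finite total mass $\lambda$,
\[
  \lambda\,\mu_v(c)\ \ge\ \sum_{w\in N(v)}f_{vw}(\rho_w)\int T_{\rho_w}\bigl(|s-c(w)|\bigr)\,d\sigma(s).
\]
\end{lemma}
\begin{proof}
Put $\Phi(s):=\sum_wf_{vw}(\rho_w)\,T_{\rho_w}(|s-c(w)|)$. For $s\in S_k$ we have $\Phi(s)\le\mu_v(c[v\leftarrow s])\le\mu_v(c)$. The function $\Phi$ is piecewise affine. Its breakpoints in $[0,1]$ are of the form $c(w)$ or $c(w)\pm\rho_w$, so they lie in $S_k$. Hence $\Phi\le\mu_v(c)$ on all of $[0,1]$, and we integrate.
\end{proof}

Our measures will mostly be built from the uniform distribution and from the two extreme colors. Against a neighbor of color $p$ these yield
\[
  U_\rho(p):=\int_0^1T_\rho(|s-p|)\,ds
  \qquad\text{and}\qquad
  B_\rho(p):=\frac{T_\rho(p)+T_\rho(1-p)}2 .
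\]
Both are invariant under $p\mapsto1-p$, so we only need $p\le\frac12$.

\begin{lemma}\label{tents}\leavevmode
\begin{itemize}
\item[(a)] If $\rho\le\frac12$ and $0\le p\le\frac12$, then $U_\rho(p)\ge\frac12$ and $B_\rho(p)\ge\frac p{1-\rho}$.
\item[(b)] If $\rho>\frac12$ and $1-\rho\le p\le\frac12$, then $\rho\,U_\rho(p)=\frac14+(\frac12-p)^2$ and $\rho\,B_\rho(p)=\frac12$.
\item[(c)] If $\frac12<\rho<1$, then on $[0,1-\rho]$ the function $U_\rho$ is concave and $B_\rho$ is linear, with $U_\rho(0)=\frac12$ and $B_\rho(0)=0$.
\end{itemize}
\end{lemma}
\begin{proof}
Every tent has integral $\frac12$, so
\[
  U_\rho(p)=\int_0^pT_\rho(x)\,dx+\int_0^{1-p}T_\rho(x)\,dx
  =\half+\int_0^p\bigl(T_\rho(x)-T_\rho(1-x)\bigr)\,dx .
\]
In case (a), every $x\le\frac12$ satisfies $T_\rho(x)\ge\frac x{1-\rho}=T_\rho(1-x)$, which gives both claims. In case (b), all distances from $p$ are at most $1-p\le\rho$, so $T_\rho$ acts as $x/\rho$, and $\int_0^1|s-p|\,ds=\frac14+(\frac12-p)^2$. In case (c), for $x\le1-\rho$ we have $T_\rho(x)=\frac x\rho$ and $T_\rho(1-x)=\frac x{1-\rho}$. Thus
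\[
  U_\rho(p)=\frac12-\frac{p^2}2\Bigl(\frac1{1-\rho}-\frac1\rho\Bigr),
  \qquad B_\rho(p)=\frac p{2\rho(1-\rho)} .\qedhere
\]
\end{proof}

\section{A First Upper Bound}

The first bound holds for each player separately and does not need common payoffs.

\begin{theorem}\label{three-upper}
Let $\beta\in[\frac12,1]$, and suppose that each $f_{vw}$ attains $f^*_{vw}$ at some distance in $S_k\cap[0,\beta]$. Then every stable coloring $c$ satisfies
\[
  \mu_v(c)\ \ge\ \frac1{1+2\beta}\sum_{w\in N(v)}f^*_{vw}\qquad\text{for all }v\in V .
\]
Hence $\PoA\le1+2\beta$. In particular, $\PoA\le3$ for every game with a stable coloring.
\end{theorem}
\begin{proof}
Let $\sigma$ have density $2$ on $[0,1]$ and an additional mass of $\beta-\frac12$ at each of $0$ and $1$. Its total mass is $1+2\beta$. We claim that for all $\rho\le\beta$ and $p\in[0,1]$,
\[
  H(p):=\int T_\rho(|s-p|)\,d\sigma(s)=2U_\rho(p)+(2\beta-1)B_\rho(p)\ \ge\ 1 .
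\]
Assume $p\le\frac12$. For $\rho\le\frac12$ the claim follows from Lemma~\ref{tents}(a), so let $\rho>\frac12$. On $[1-\rho,\frac12]$, part (b) gives $\rho H(p)\ge\frac12+(\beta-\frac12)\ge\rho$. If $\rho<1$, the interval $[0,1-\rho]$ remains. By part (c), $H$ is concave there with $H(0)=1$, and we have just seen $H(1-\rho)\ge1$. This proves the claim.

Now apply Lemma~\ref{deviate} with distances $\rho_w\le\beta$ such that $f_{vw}(\rho_w)=f^*_{vw}$. The bound on $\PoA$ follows by summing over $v$, since $\OPT\le\sum_v\sum_{w\in N(v)}f^*_{vw}$.
\end{proof}

\section{Splitting along Edges}

In a common-payoff game, a deviation that does badly on an edge can be made up for by the deviation of the other endpoint. Here is the simplest instance.

\begin{proposition}\label{mix-upper}
Consider a common-payoff game in which every $f_e$ is a non-negative linear combination of distance payoff and cyclic payoff. Then $\PoA\le\frac52$.
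\end{proposition}
\begin{proof}
Number the colors $0,\dots,k-1$ and let $(s_1,s_2,s_3):=(0,\lfloor k/2\rfloor,k-1)$. Each of the two payoffs defines a metric $d$ on the colors whose diameter $d^*$ is the distance between two of the $s_i$. For colors $p$ and $p'$, use the triangle inequality twice with these two points and once with the third:
\[
  \sum_{i=1}^3\bigl(d(s_i,p)+d(s_i,p')\bigr)\ \ge\ 2d^*+d(p,p').
\]
Let $c$ be stable. For each edge, take for $p,p'$ the colors of its endpoints, and combine the inequalities for the two metrics with the coefficients of $f_e$. Summing over all edges gives
\[
  3W(c)\ \ge\ \sum_{v\in V}\sum_{i=1}^3\mu_v(c[v\leftarrow s_i])\ \ge\ \OPT+\half W(c).\qedhere
\]
\end{proof}

Other concave functions need not define metrics. For them we use the fact that an edge can be long in an optimal coloring only if both endpoints have optimal colors far from $\frac12$. We give each player a parameter $\varphi\in[0,1]$ that measures this, and let her deviate according to a probability measure $\sigma_\varphi$ on $[0,1]$. Write
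\[
  A_\varphi(\rho,p):=\int T_\rho(|s-p|)\,d\sigma_\varphi(s).
\]
For $\gamma\in(0,1)$, we call the family $(\sigma_\varphi)$ \emph{$\gamma$-good at $\rho$} if
\begin{equation}\label{good}\tag{$*$}
  A_\varphi(\rho,p)\ \ge\ \frac12-\frac{\gamma\varphi}{2\max\{\rho,1-\rho\}}
  \qquad\text{for all }p,\varphi\in[0,1]\text{ with }\varphi\ge2\rho-1 .
\end{equation}

\begin{lemma}\label{edgewise}
Let $o$ be an optimal coloring of a common-payoff game. If some family $(\sigma_\varphi)$ is $\gamma$-good at $|o(v)-o(w)|$ for every edge $\{v,w\}$, then $\PoA\le\frac2{1-\gamma}$.
\end{lemma}
\begin{proof}
Put $\varphi_v:=|2o(v)-1|$ for $v\in V$, and $\rho_e:=|o(v)-o(w)|$ for $e=\{v,w\}\in E$. The triangle inequality gives $\varphi_v+\varphi_w\ge2\rho_e$, so $\varphi_v$ and $\varphi_w$ are both at least $2\rho_e-1$.

If $\frac12$ lies between $o(v)$ and $o(w)$, then $\varphi_v+\varphi_w=2\rho_e$. Otherwise $|\varphi_v-\varphi_w|=2\rho_e$, and so $\varphi_v+\varphi_w\le2-2\rho_e$. In both cases $\varphi_v+\varphi_w\le2\max\{\rho_e,1-\rho_e\}$. By \eqref{good},
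\begin{equation}\label{pair}
  A_{\varphi_v}(\rho_e,p')+A_{\varphi_w}(\rho_e,p)\ \ge\ 1-\gamma\qquad\text{for all }p,p'\in[0,1].
\end{equation}
Let $c$ be stable. Apply Lemma~\ref{deviate} to each player $v$, with the measure $\sigma_{\varphi_v}$ and the distances $\rho_e$, and add up:
\begin{align*}
  W(c)&\ge\sum_{e=\{v,w\}\in E}f_e(\rho_e)\Bigl(A_{\varphi_v}(\rho_e,c(w))+A_{\varphi_w}(\rho_e,c(v))\Bigr)\\
  &\ge(1-\gamma)\sum_{e\in E}f_e(\rho_e)=\frac{1-\gamma}2\,\OPT .\qedhere
\end{align*}
\end{proof}

Our first application is to a class that contains the main example.

\begin{proposition}\label{quarters}
Let $k\equiv1\pmod4$. If every $f_e$ in a common-payoff game is affine on each of the intervals $[\frac i4,\frac{i+1}4]$, $0\le i\le3$, then $\PoA\le\frac83$. In particular, every common-payoff game with $k=5$ has $\PoA\le\frac83$.
\end{proposition}
\begin{proof}
We first show that some optimal coloring uses only colors from $S_5\subseteq S_k$. Take any optimal $o$, draw $\theta$ uniformly from $[0,1)$, and put $\hat o(v):=\frac14\lfloor4o(v)+\theta\rfloor$ for all $v$. Then $\hat o(v)-\hat o(w)$ is $o(v)-o(w)$ rounded up or down to a multiple of $\frac14$, and its expectation is $o(v)-o(w)$. As $x\mapsto f_e(|x|)$ is affine between consecutive multiples of $\frac14$, the expected welfare of $\hat o$ is $\OPT$.

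By Lemma~\ref{edgewise}, it now suffices to find a family that is $\frac14$-good at all $\rho\in S_5$. Let $\sigma_\varphi$ give the points $0,\frac14,\frac12,\frac34,1$ the probabilities
\[
  \tfrac18\,(1+\varphi,\ 2,\ 2-2\varphi,\ 2,\ 1+\varphi).
\]
For $\rho\in S_5$, the function $p\mapsto A_\varphi(\rho,p)$ is symmetric about $\frac12$ and affine on each quarter. So only $p=0,\frac14,\frac12$ have to be checked. The table shows $48A_\varphi(\rho,p)$, followed by $48$ times the right-hand side of \eqref{good}.
\[
\begin{array}{c|ccc|c|c}
\rho & p=0 & p=\frac14 & p=\frac12 & \text{required} & \text{range of }\varphi\\ \hline
0   & 24            & 33-3\varphi & 36-6\varphi  & 24-6\varphi  & [0,1]\\
1/4 & 24-8\varphi   & 28-4\varphi & 32+8\varphi  & 24-8\varphi  & [0,1]\\
1/2 & 24-12\varphi  & 24          & 24+12\varphi & 24-12\varphi & [0,1]\\
3/4 & 24-8\varphi   & 20+4\varphi & 16+8\varphi  & 24-8\varphi  & [\frac12,1]\\
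1   & 24            & 15+3\varphi & 12+6\varphi  & 24-6\varphi  & \{1\}
\end{array}
\]
In each row, the three values are at least the required one on the given range.

For $k=5$ we may replace each $f_e$ by the piecewise affine function interpolating it on $S_5$. This keeps it concave and changes no payoff.
\end{proof}

\section{Lower Bounds}

We use three identities, valid for all $s\in[0,1]$:
\begin{align}
  2\,|s-\half|+T_{1/2}(s)&=1,\label{id1}\\
  T_{1/2}\bigl(|s-\tfrac14|\bigr)+T_{1/2}\bigl(|s-\tfrac34|\bigr)&=1,\label{id2}\\
  8\,|s-\tfrac14|+8\,|s-\tfrac34|+3\,T_{3/4}(s)+3\,T_{3/4}(1-s)&=8.\label{id3}
\end{align}
Each left-hand side is symmetric about $\frac12$ and affine on the quarters of $[0,1]$, so the identities follow by inserting $s=0,\frac14,\frac12$. Note also that $T_{1/2}(s)=T_{1/2}(1-s)$.

\begin{theorem}\label{main-lower}
For every $k\equiv1\pmod4$ there is a common-payoff game on a bipartite graph with $12$ vertices and $14$ edges that has $\PoA=\frac83$.
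\end{theorem}
\begin{proof}
For $i\in\{0,1\}$ take vertices $z_i,a_i,a_i',q_i,b_i,b_i'$. The graph consists of a hexagon and two $4$-cycles, with the edge functions shown here.
\begin{center}
\begin{tikzpicture}[xscale=1.25,yscale=1.15,
  v/.style={circle,draw,inner sep=0pt,minimum size=7mm},
  l/.style={font=\footnotesize,inner sep=1.5pt}]
\node[v] (q0) at (-5,0) {$q_0$};
\node[v] (a0) at (-3.6,1) {$a_0$};
\node[v] (aa0) at (-3.6,-1) {$a_0'$};
\node[v] (z0) at (-2.2,0) {$z_0$};
\node[v] (b0) at (-0.8,1) {$b_0$};
\node[v] (bb0) at (-0.8,-1) {$b_0'$};
\node[v] (b1) at (0.8,1) {$b_1$};
\node[v] (bb1) at (0.8,-1) {$b_1'$};
\node[v] (z1) at (2.2,0) {$z_1$};
\node[v] (a1) at (3.6,1) {$a_1$};
\node[v] (aa1) at (3.6,-1) {$a_1'$};
\node[v] (q1) at (5,0) {$q_1$};
\draw (q0) -- node[l,above left] {$4T_{1/2}$} (a0);
\draw (q0) -- node[l,below left] {$4T_{1/2}$} (aa0);
\draw (a0) -- node[l,below left] {$8T_1$} (z0);
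\draw (aa0) -- node[l,above left] {$8T_1$} (z0);
\draw (z0) -- node[l,below right] {$3T_{3/4}$} (b0);
\draw (z0) -- node[l,above right] {$3T_{3/4}$} (bb0);
\draw (b0) -- node[l,above] {$2T_{1/2}$} (b1);
\draw (bb0) -- node[l,below] {$2T_{1/2}$} (bb1);
\draw (b1) -- node[l,below left] {$3T_{3/4}$} (z1);
\draw (bb1) -- node[l,above left] {$3T_{3/4}$} (z1);
\draw (z1) -- node[l,below right] {$8T_1$} (a1);
\draw (z1) -- node[l,above right] {$8T_1$} (aa1);
\draw (a1) -- node[l,above right] {$4T_{1/2}$} (q1);
\draw (aa1) -- node[l,below right] {$4T_{1/2}$} (q1);
\end{tikzpicture}
\end{center}
That is, $z_ia_i$ and $z_ia_i'$ carry $8T_1$, the edges $q_ia_i$ and $q_ia_i'$ carry $4T_{1/2}$, the edges $z_ib_i$ and $z_ib_i'$ carry $3T_{3/4}$, and $b_0b_1$ and $b_0'b_1'$ carry $2T_{1/2}$. Define two colorings:
\[
\begin{array}{c|cccccc|cccccc}
 & z_0&a_0&a_0'&q_0&b_0&b_0' & z_1&a_1&a_1'&q_1&b_1&b_1'\\ \hline
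c& \frac12&\frac14&\frac34&0&0&1 & \frac12&\frac14&\frac34&0&0&1\\
o& 0&1&1&\frac12&\frac34&\frac34 & 1&0&0&\frac12&\frac14&\frac14
\end{array}
\]
Suppose that one player takes color $s$ while all others follow $c$.
\begin{itemize}
\item A player $a_i$ or $a_i'$ receives $8|s-\frac12|+4T_{1/2}(s)=4$, by \eqref{id1}.
\item A player $q_i$ receives $4$, by \eqref{id2}.
\item A player $z_i$ receives $8$, by \eqref{id3}.
\item A player $b_i$ or $b_i'$ receives $3T_{3/4}(|s-\frac12|)+2T_{1/2}(s)=4|s-\frac12|+2T_{1/2}(s)=2$, by \eqref{id1}.
\end{itemize}
None of these values depends on $s$. So $c$ is stable, and
\[
  W(c)=4\cdot4+2\cdot4+2\cdot8+4\cdot2=48 .
\]
Under $o$, the color distance on every edge is the peak of its tent. So $o$ is optimal, and
\[
  W(o)=2\,(4\cdot8+4\cdot4+4\cdot3+2\cdot2)=128 .
\]
Hence $\PoA\ge\frac{128}{48}=\frac83$. Equality holds by Proposition~\ref{quarters}.
\end{proof}

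The players $a_i$ receive $4$ under $c$ and $12$ under $o$. So the individual guarantee of one third in Theorem~\ref{three-upper} cannot be improved even for common payoffs.

\begin{remark}
The different heights of the tents are inessential. Replace each vertex by eight copies, and each edge with function $rT_\rho$ by an $r$-regular bipartite graph between the copies, all of whose edges have function $T_\rho$. Give each copy the color of its original. It then has the same payoff as the original, also after a unilateral deviation. So the ratio $\frac83$ occurs with only the three functions $T_{1/2}$, $T_{3/4}$ and $T_1$.
\end{remark}

\begin{proposition}\label{mix-lower}
Let $k$ be even. There is a common-payoff game on the cycle of length $7$, with distance payoff on three edges and cyclic payoff on four, that has $\PoA\ge\frac52-\frac2k$. So the constant in Proposition~\ref{mix-upper} cannot be lowered.
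\end{proposition}
\begin{proof}
Number the colors $0,\dots,k-1$, and put $h:=k/2$ and $d(s,p):=\min\{|s-p|,k-|s-p|\}$. For all colors $s$ and all $0\le p<h$ we have
\[
  |s-h|+d(s,0)=h\qquad\text{and}\qquad d(s,p)+d(s,p+h)=h .
\]
On the cycle $v_0v_1\cdots v_6$, give distance payoff to $v_6v_0$, $v_0v_1$ and $v_3v_4$, and cyclic payoff to the other edges. The table defines colorings $c$ and $o$.
\[
\begin{array}{c|c|l|c}
v & c(v) & \mu_v(c[v\leftarrow s]) & o(v)\\ \hline
v_0 & h   & (k-1-s)+s=k-1            & 0\\
v_1 & 0   & |s-h|+d(s,0)=h           & k-1\\
v_2 & 0   & d(s,0)+d(s,h)=h          & h\\
v_3 & h   & d(s,0)+|s-h+1|\le h+1    & 0\\
v_4 & h-1 & |s-h|+d(s,0)=h           & k-1\\
v_5 & 0   & d(s,h-1)+d(s,k-1)=h      & h-1\\
v_6 & k-1 & d(s,0)+|s-h|=h           & k-1
\end{array}
\]
Player $v_3$ receives $h+1$ with her color $h$, and all others are indifferent. So $c$ is stable, with $W(c)=(k-1)+6h+1=4k$. Under $o$, the three distance edges pay $k-1$ each, and the cyclic edges pay $h-1,h,h,h$. Thus $W(o)=2(5k-4)$.
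\end{proof}

\begin{proposition}\label{three-lower}
Let $k$ be odd.
\begin{itemize}
\item[(a)] For each $\beta\in S_k\cap[\frac12,1]$, some game on three vertices satisfies the hypothesis of Theorem~\ref{three-upper} and has $\PoA=1+2\beta$.
\item[(b)] For each $\delta>0$, some game on three vertices has a stable coloring, and \emph{every} stable coloring $c$ of it satisfies $\OPT/W(c)\ge3/(1+2\delta)$.
\end{itemize}
\end{proposition}
\begin{proof}
On a triangle $uvw$, for $\delta\ge0$, let
\[
  f_{vu}:=T_{1/2},\quad f_{vw}(x):=2\min\{x,\beta\},\quad
  f_{uv}:=\delta T_1,\quad f_{wu}:=\delta T_{1/2},\quad f_{uw}:=f_{wv}:=0 .
\]
If $u$ has color $0$ or $1$ and $w$ has color $\frac12$, then by \eqref{id1} player $v$ receives $1$ with every color, and the welfare is at most $1+2\delta$. Coloring $(u,v,w)$ by $(0,1,\frac12)$ is therefore stable, as $u$ and $w$ receive their maximum. Coloring by $(\frac12,0,\beta)$ gives $v$ alone a payoff of $1+2\beta$.

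For (a), take $\delta=0$. For (b), take $\beta=1$ and $\delta>0$. In any stable coloring, $u$ is then as far from $v$ as possible and so has color $0$ or $1$. The only best response of $w$ to either color is $\frac12$.
\end{proof}

\begin{remark}
In~\cite{KSS15}, functions must be non-negative and concave one step beyond the largest distance, which in our scale means on $[0,1+\frac1{k-1}]$. Our upper bounds apply to this smaller class, and Proposition~\ref{mix-lower} stays within it. The other examples have a fixed number of edges, and their functions are piecewise affine with slopes at least $-C$, for a constant $C>0$ independent of $k$. Prolong the last piece of each function and add $\frac C{k-1}$. The new functions lie in the smaller class, the stable colorings are unchanged, and every welfare changes by $O(1/k)$. So the ratios persist up to $O(1/k)$, and all our statements about suprema over $k$ hold under either convention.
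\end{remark}

\section{General Concave Edge Functions}

In Proposition~\ref{quarters}, a player with parameter $\varphi$ moved a fraction $\varphi$ of the weight of the middle color to the two extreme colors. We now do the same with an interval. Let
\[
  \gamma:=2-\sqrt3,\qquad J:=\Bigl[\frac{1-\gamma}2,\frac{1+\gamma}2\Bigr].
\]
This $\gamma$ is chosen so that $\gamma-\gamma^2/4=\frac14$. To sample from $\sigma_\varphi$, draw $s$ uniformly from $[0,1]$. If $s\in J$, then with probability $\varphi$ replace it by $0$ or $1$, each being equally likely. Thus
\begin{equation}\label{formula}
  A_\varphi(\rho,p)=U_\rho(p)+\varphi\Bigl(\gamma B_\rho(p)-\int_JT_\rho(|s-p|)\,ds\Bigr).
\end{equation}

\begin{proposition}\label{goodfamily}
This family is $\gamma$-good at every $\rho\in[0,1]$.
\end{proposition}
\begin{proof}
By symmetry, let $p\le\frac12$.

\medskip\noindent\textbf{Case $\rho\le\frac12$.} We have
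\[
  T_\rho(|s-p|)\le\frac{1-|s-p|}{1-\rho}\le\frac{1-s+p}{1-\rho}.
\]
Since $J$ has length $\gamma$ and midpoint $\frac12$, the integral in \eqref{formula} is at most $\gamma(\frac12+p)/(1-\rho)$. With Lemma~\ref{tents}(a),
\[
  A_\varphi(\rho,p)\ \ge\ \frac12+\varphi\gamma\,\frac{p-(\frac12+p)}{1-\rho}
  =\frac12-\frac{\gamma\varphi}{2(1-\rho)} .
\]

\medskip\noindent\textbf{Case $\rho>\frac12$.} Let $\varphi\ge2\rho-1$, and put $I(p):=\int_J|s-p|\,ds$ and $y:=\frac12-p$. The function $I$ is convex. It equals $y^2+\gamma^2/4$ for $y\le\gamma/2$ and $\gamma y$ for $y\ge\gamma/2$. In particular,
\[
  I(0)=\frac\gamma2,\qquad I(p)\le y^2+\frac{\gamma^2}4 .
\]
As $T_\rho(x)\le x/\rho$, the integral in \eqref{formula} is at most $I(p)/\rho$. So \eqref{good} follows once we show
\[
  H(p):=U_\rho(p)+\varphi\Bigl(\gamma B_\rho(p)-\frac{I(p)}\rho+\frac\gamma{2\rho}\Bigr)\ \ge\ \frac12 .
\]
For $1-\rho\le p\le\frac12$, Lemma~\ref{tents}(b) and the choice of $\gamma$ give
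\[
  \rho H(p)\ \ge\ \frac14+y^2+\varphi\Bigl(\gamma-\frac{\gamma^2}4-y^2\Bigr)
  =\frac{1+\varphi}4+(1-\varphi)\,y^2\ \ge\ \frac\rho2 .
\]
This finishes the proof for $\rho=1$. For $\rho<1$, Lemma~\ref{tents}(c) and the convexity of $I$ show that $H$ is concave on $[0,1-\rho]$, with $H(0)=\frac12$. We have just shown $H(1-\rho)\ge\frac12$, so $H\ge\frac12$ on this interval as well.
\end{proof}

\begin{theorem}\label{main-upper}
Every common-payoff game has $\PoA\le1+\sqrt3$.
\end{theorem}
\begin{proof}
Combine Lemma~\ref{edgewise} with Proposition~\ref{goodfamily}, and note that $\frac2{1-\gamma}=\frac2{\sqrt3-1}=1+\sqrt3$.
\end{proof}

\begin{remark}\label{cce}
A random coloring $c$ is a \emph{coarse correlated equilibrium} if $\mathbb E\,\mu_v(c[v\leftarrow s])\le\mathbb E\,\mu_v(c)$ for all $v\in V$ and $s\in S_k$. Mixed Nash equilibria are a special case, so every game has one. None of our deviations depends on $c$. We can therefore take expectations in the proofs of Lemma~\ref{deviate} and Proposition~\ref{mix-upper}, and all our upper bounds hold for the expected welfare of such equilibria.
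\end{remark}

\appendix

\section{A Limit of Splitting along Edges}\label{barrier}

The proof of Theorem~\ref{main-upper} assigns a probability measure to each optimal color, verifies \eqref{pair} with some right-hand side $\kappa$, and concludes $\PoA\le2/\kappa$. No choice of measures brings this argument down to $\frac83$.

\begin{proposition}
Let $(\tau_t)_{t\in[0,1]}$ be probability measures on $[0,1]$, and put
\[
  m(t,\rho):=\min_{p\in[0,1]}\int T_\rho(|s-p|)\,d\tau_t(s).
\]
If $\kappa>0$ and $m(t,|t-t'|)+m(t',|t-t'|)\ge\kappa$ for all $t,t'\in[0,1]$, then $\frac2\kappa\ge\frac{882}{325}>2.71$.
\end{proposition}
\begin{proof}
We have $m(0,1)+m(1,1)\ge\kappa$. Replacing $\tau_t$ by $\tau_{1-t}$ if necessary, assume $m(0,1)\ge\kappa/2$. For all $s\in[0,1]$,
\[
  25\,|s-\tfrac25|+25\,|s-\tfrac35|+12\,T_{3/5}(s)+12\,T_{3/5}(1-s)=25,
\]
as one checks at the breakpoints $0,\frac25,\frac35,1$. Integrating against $\tau_0$ gives
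\[
  25\kappa+24\,m(0,\tfrac35)\le25 .
\]
The first two terms of the identity also equal $15\,T_{3/5}(|s-\frac25|)$ and $15\,T_{3/5}(|s-\frac35|)$. So integrating against $\tau_{3/5}$ gives $54\,m(\frac35,\frac35)\le25$. Hence
\[
  \kappa\le m(0,\tfrac35)+m(\tfrac35,\tfrac35)\le\frac{25(1-\kappa)}{24}+\frac{25}{54},
\]
which means $\kappa\le\frac{325}{441}$.
\end{proof}

\end{document}
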